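# Inference for Sparse Maximin Effects with Dense Group Effects: Optimal Rates and the Price of Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximin effect retains what several heterogeneous regressions have in common, and it can be sparse when none of them is. Available high-dimensional confidence intervals nevertheless require a correct and very sparse linear model in every group. We show that, in the absence of covariate shift, sparsity of the maximin effect alone is enough. The group regression vectors and the precision matrices may be dense, and the linear models may be misspecified. We then determine what happens under covariate shift. Let the maximin effect be $s$-sparse, let the group vectors be $s_0$-sparse with $s_0=p$ allowed, and let the shift have size $\tau$. For a fixed number of groups and sufficiently large $p$, the optimal length of a uniformly valid interval is of order $\eta/\sqrt{\max\{\kappa,\eta\}}$, where $\kappa$ measures stability and

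$$\eta=n^{-1/2}+\min\{\rho^2,\ s\log p/n+\tau\rho\},\qquad \rho^2=\min\{1,\ s_0\log p/n\}.$$

Our interval attains this length without knowing $\kappa$. Its main ingredient is a sequentially learned substitute for the regression covariance matrix, which itself cannot be estimated when the groups are dense.

KEYWORDS: Heterogeneity; maximin effect; dense regression; model misspecification; covariate shift; minimax confidence interval.

## 1 Introduction

When one regression is run in several hospitals, populations or growth media, the coefficients rarely agree. The maximin effect of Meinshausen and Bühlmann (2015) keeps the effects that are shared and shrinks those that change sign. It may therefore be far simpler than the regression in any single group. Existing inference methods do not benefit from this simplicity, because they begin by estimating every group's regression vector accurately.

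For $1\le l\le L$, we observe i.i.d. copies of $(X^{(l)},Y^{(l)})\in\mathbb R^p\times\mathbb R$. We also observe i.i.d. copies of a target covariate vector $X^{\mathcal Q}$. Let $\Sigma^{(l)}$ and $\Sigma^{\mathcal Q}$ be the second moment matrices of the covariates, and let

$$b^{(l)}=[\Sigma^{(l)}]^{-1}\mathbf E X^{(l)}Y^{(l)}$$

be the best linear predictor in group $l$. No linear model is assumed. Guo (2020) introduced the covariate shift maximin effect

$$\beta^*(\mathcal Q)=\arg\max_\beta\min_{1\le l\le L}\left\{2[b^{(l)}]^\intercal\Sigma^{\mathcal Q}\beta-\beta^\intercal\Sigma^{\mathcal Q}\beta\right\}.\tag{1}$$

If each group is instead evaluated under its own covariate distribution, the maximin effect is

$$\arg\max_\beta\min_{1\le l\le L}\mathbf E\left\{[Y^{(l)}]^2-(Y^{(l)}-\beta^\intercal X^{(l)})^2\right\}.\tag{2}$$

The two agree when $\Sigma^{(l)}=\Sigma^{\mathcal Q}$ for all $l$.

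Guo constructed confidence intervals (CIs) for linear contrasts of (1), assuming that every group follows a linear model with $o(\sqrt n/\log p)$ nonzero coefficients. Misspecified models were left as an open problem. We ask two questions: a) can inference rest on the sparsity of the maximin effect alone; b) how does the answer depend on the covariate shift?

### 1.1 Our results and contribution

Suppose that $\|\beta^*(\mathcal Q)\|_0\le s$, $\max_l\|b^{(l)}\|_0\le s_0$ and $\max_l\|\Sigma^{(l)}-\Sigma^{\mathcal Q}\|_2\le\tau$. For fixed $L\ge2$ and $p\ge\min\{s_0,n\}^3$, Theorems 3 and 5 show that the minimax CI length for a coordinate of $\beta^*(\mathcal Q)$ is of order

$$\frac{\eta}{\sqrt{\max\{\kappa,\eta\}}},\qquad \eta\asymp\frac1{\sqrt n}+\min\left\{\rho^2,\ \frac{s\log p}{n}+\tau\rho\right\},\qquad \rho^2\asymp\min\left\{1,\frac{s_0\log p}{n}\right\}.\tag{3}$$

Here $\kappa\in[0,1]$ is the stability index of Definition 1. In particular, when $\kappa\asymp1$, root-$n$ inference is possible exactly when

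$$s_0\lesssim\frac{\sqrt n}{\log p},\qquad\text{or}\qquad s\lesssim\frac{\sqrt n}{\log p}\ \text{ and }\ \tau\lesssim\frac1{\sqrt{\min\{n,\,s_0\log p\}}}.$$

The first regime is the one studied by Guo. In the second, it may be impossible to estimate any of the vectors $b^{(l)}$ consistently.

The paper makes three contributions.

1. We construct finite-sample CIs that need sparsity only of the maximin effect. Coverage requires no stability condition and no ridge penalty, and the rate $\eta$ depends on $L$ only through $\log L$. The construction also covers (2), with arbitrarily different covariate distributions, and its logistic analogue.

2. We identify the price of covariate shift. With dense groups, a shift of constant size rules out consistent estimation of (1), even when (1) has two nonzero entries and $\Sigma^{\mathcal Q}$ is known. The target (2) pays no such price.

3. We show that the usual stability diagnostic fails for dense groups. An error of order $n^{-1/4}$ can be unavoidable even when the regression covariance matrix is well conditioned and there is no shift.

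### 1.2 Existing literature

The closest work is Guo (2020), published in revised form as Guo (2024). We take from it the target (1), the form of the estimator (13), and the idea of forming a union of intervals over plausible weights. Meinshausen and Bühlmann (2015) proposed $\ell_1$-regularized maximin estimation, which we use as a first step. Rothenhäusler et al. (2016) gave CIs in low dimensions. Guo et al. (2025) treat the cross-entropy loss when the cube of the dimension is small relative to $n$, and obtain both slow and fast rates. Inference on constrained weights through optimality conditions appears in Hsieh et al. (2022) and Canen and Song (2025).

For a single regression, projection directions go back to Zhang and Zhang (2014) and Javanmard and Montanari (2014). Misspecified models are studied by Bühlmann and van de Geer (2015) and Liang and Tan (2025). The principle that one sparse nuisance function can compensate for a dense one is developed by Bradic et al. (2019), Wang and Shah (2024) and Liu et al. (2023). In our problem the sparse object is a mixture of the group regressions, and its unknown weights are determined by the dense ones.

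The construction in Section 4.1 uses the minimax argument of Blackwell (1956) with exponential weights (Cesa-Bianchi and Lugosi, 2006). Similar arguments appear in defensive forecasting (Vovk et al., 2005) and online multiobjective optimization (Lee et al., 2022). The resulting guarantee resembles the accuracy conditions used in multicalibration (Hébert-Johnson et al., 2018). Our lower bounds hide a random direction in the design, as in Ingster et al. (2010), Ren et al. (2015) and Cai and Guo (2017).

**Paper Organization.** Section 2 states the setting and Section 3 describes the difficulties. Section 4 gives the method and Section 5 its theory. Section 6 concludes. All proofs are in the appendix.

**Notations.** The simplex in $\mathbb R^L$ is $\Delta^L$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute entry. For a vector, $\|z\|_{(k)}=\max_{|S|\le k}\|z_S\|_2$. The sub-exponential and sub-gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the constant $K$ below. The loading $x$ is any fixed vector with $\|x\|_2=1$, and $\mathcal L(\mathrm{CI})$ is the length of an interval. For a level $\alpha\in(0,1/4]$, put

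$$\lambda=\sqrt{\log(2pL/\alpha)/n},\qquad \epsilon=\sqrt{\log(2L/\alpha)/n},\qquad \alpha_1=\alpha/(10L).$$

## 2 Maximin Effects with Dense Groups

### 2.1 The covariate shift maximin effect

The $L+1$ samples are independent, and each is split into ten folds of size $n$, numbered $0,\ldots,9$. We impose two conditions.

**(A1)** For all $l$ and all unit vectors $u$, the variables $u^\intercal X^{(l)}$, $u^\intercal X^{\mathcal Q}$ and $Y^{(l)}$ have $\psi_2$ norm at most $K$. Moreover $\Sigma^{(l)},\Sigma^{\mathcal Q}\succeq \mathrm I/K$ and $\|b^{(l)}\|_2\le K$.

**(A2)** $\|\beta^*(\mathcal Q)\|_0\le s$, $\max_l\|b^{(l)}\|_0\le s_0$ and $\max_l\|\Sigma^{(l)}-\Sigma^{\mathcal Q}\|_2\le\tau$, where $1\le s,s_0\le p$.

Let $\Theta(s,s_0,\tau)$ be the resulting class of distributions, and define

$$\rho^2=\min\{1,s_0\lambda^2\},\qquad \eta=\epsilon+\min\{\rho^2,\ s\lambda^2+\tau\rho\}.\tag{4}$$

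Write $B=(b^{(1)},\ldots,b^{(L)})$, and let $\Gamma=B^\intercal\Sigma^{\mathcal Q}B$ be the regression covariance matrix. By Proposition 1 of Guo (2020), $\beta^*(\mathcal Q)=B\gamma^*$ for any minimizer $\gamma^*$ of $\gamma^\intercal\Gamma\gamma$ on $\Delta^L$. The slacks

$$w_l=2\left([\Gamma\gamma^*]_l-\gamma^{*\intercal}\Gamma\gamma^*\right)$$

satisfy $w_l\ge0$ and $w^\intercal\gamma^*=0$.

In what follows, $c_0>0$ is a sufficiently small constant depending only on $K$.

**Definition 1.** *For $\kappa\in[0,1]$, the problem is $\kappa$-stable if there is an integer $k\ge1$ with $k\lambda^2\le\max\{c_0\kappa,\eta\}$ such that*

$$\kappa\|\gamma-\gamma^*\|_1^2\le w^\intercal\gamma+\|2\Sigma^{\mathcal Q}B(\gamma-\gamma^*)\|_{(k)}^2\quad\text{for all }\gamma\in\Delta^L.$$

Thus a change of weights must either involve a group with positive slack or be visible on some $k$ coordinates. Nothing is required of the remaining coordinates. When $\eta\le c_0$, every problem is $0$-stable. If $Ls_0\lambda^2$ is small enough, one may take $k=Ls_0$ and $\kappa=\min\{1,4\lambda_{\min}(\Gamma)/(KL)\}$, because $\|\Sigma^{\mathcal Q}z\|_{(k)}^2\ge z^\intercal\Sigma^{\mathcal Q}z/K$ for $k$-sparse $z$. The definition therefore extends the eigenvalue condition used for sparse groups.

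For an example with dense groups, let $\Sigma^{\mathcal Q}=\mathrm I$, and suppose that the set $\{b^{(l)}\}$ is unchanged when all coordinates outside a set $S$ change sign. Since the maximizer in (1) is unique, it is supported on $S$, however dense the $b^{(l)}$ are.

### 2.2 A general minimax program

We treat (1) and (2) together. Given i.i.d. copies of $(\widetilde X_l,W_l)_{1\le l\le L}$, with arbitrary dependence across $l$, define

$$f_l(\beta)=\phi(\widetilde X_l^\intercal\beta)-W_l^\intercal\beta,\qquad F_l=\mathbf Ef_l.$$

For $v\in\mathbb R^L$, put $f_v=\sum_lv_lf_l$ and $F_v=\mathbf Ef_v$. We write $\widehat F_l$ and $\widehat F_v$ for averages over the fold currently in use. Let $\beta^*$ be the target, let $\nu\ge0$ be a tolerance, and let $\eta\ge\epsilon+s\lambda^2+\nu$ be known.

**(B1)** The function $\phi$ is twice differentiable, $0\le\phi''\le K$, $\phi''$ is $K$-Lipschitz, and $|\phi(0)|,|\phi'(0)|\le K$. For unit $u$, $\|u^\intercal\widetilde X_l\|_{\psi_2}\le K$ and $\|u^\intercal W_l\|_{\psi_1}\le K$.

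**(B2)** $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le K$ and $\nabla^2F_l(\beta^*)\succeq\mathrm I/K$ for all $l$. There are $\gamma^*\in\Delta^L$, $w\in[0,\infty)^L$ and $F^*\in\mathbb R$ with

$$w^\intercal\gamma^*=0,\qquad\|\nabla F_{\gamma^*}(\beta^*)\|_2\le K\nu,\qquad\max_l|F_l(\beta^*)+w_l-F^*|\le K\nu.$$

The next condition is used only to bound the length.

**(B3)** For some $\kappa\in[0,1]$ and some $k\ge1$ with $k\lambda^2\le\max\{c_0\kappa,\eta\}$, every $\gamma\in\Delta^L$ satisfies, with $v=\gamma-\gamma^*$,

$$\kappa\|v\|_1^2\le w^\intercal\gamma+\left(\|\nabla F_v(\beta^*)\|_{(k)}+K\nu\|v\|_1\right)^2.$$

If $\beta^*$ minimizes $\max_lF_l$, the display in (B2) holds with $\nu=0$ by the optimality conditions. The target (2) corresponds to $\phi(t)=t^2$, $\widetilde X_l=X^{(l)}$ and $W_l=2X^{(l)}Y^{(l)}$. Worst-group logistic regression corresponds to $\phi(t)=\log(1+e^t)$ and $W_l=X^{(l)}Y^{(l)}$.

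## 3 Challenges of Inference with Dense Groups

### 3.1 The regression covariance matrix cannot be estimated

The sampling approach starts from an accurate estimator of $\Gamma$. With dense groups, no such estimator exists. Lemma 3 in the appendix yields models that are asymptotically indistinguishable although their matrices $\Gamma$ differ by a constant.

We instead take a Newton step for the minimax program from a sparse initial estimator. Let $H$ be the Hessian, and let $G$ collect the loading and the group gradients. An exact step needs $U=H^{-1}G$ and $\Lambda=G^\intercal H^{-1}G$. These cannot be estimated either. However, the initial error is small in $\ell_1$, so it suffices to satisfy $HU\approx G$ and $U^\intercal G\approx\Lambda$ entrywise. Such a pair can be far from the exact one.

### 3.2 The directions must be valid out of sample and mutually consistent

The usual projection direction balances the empirical Hessian. Its analysis conditions on the design and uses that the residual has conditional mean zero. That property fails here even under correct linear models, since $Y^{(l)}-\beta^{*\intercal}X^{(l)}$ contains the term $(b^{(l)}-\beta^*)^\intercal X^{(l)}$. We therefore need to balance the population Hessian.

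Separately constructed directions also need not make $U^\intercal G$ close to a positive semidefinite matrix. The program for the weights would then lose its curvature. We learn all directions jointly, under the constraint $\Lambda\succeq cU^\intercal U$.

## 4 Inference for Sparse Maximin Effects

The columns of $G$ and $U$, and the rows and columns of $\Lambda$, are indexed by $0,\ldots,L$. A vector in $\mathbb R^L$ is given a zero entry in position $0$ when needed.

### 4.1 Sequential construction of projection directions

The input is a constant $R\ge1$ and i.i.d. pairs $(\widehat H_t,\widehat G_t)$, $1\le t\le n$, of sizes $p\times p$ and $p\times(L+1)$. Define the compact convex sets

$$\begin{aligned}\mathcal M&=\{(H,G):R^{-1}\mathrm I\preceq H\preceq R\,\mathrm I,\ \max_l\|G_{\cdot,l}\|_2\le R\},\\ \mathcal A&=\{(U,\Lambda):\Lambda\succeq U^\intercal U/R,\ \max_l\Lambda_{l,l}\le R^3\},\end{aligned}$$

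where $H$ and $\Lambda$ are symmetric. Let $\ell_j(U,\Lambda;H,G)$ run over two families of residuals:

- the entries of $\pm(HU-G)$, with step size $\mu_j=\lambda$ and initial weight $Z_{0,j}=1/\{4p(L+1)\}$;
- the entries of $\pm(U^\intercal G-\Lambda)$, with step size $\mu_j=\epsilon$ and initial weight $Z_{0,j}=1/\{4(L+1)^2\}$.

Let $C_0$ be a sufficiently large constant depending on $R$. For $t=1,\ldots,n$, before looking at observation $t$, choose $(U_t,\Lambda_t)\in\mathcal A$ such that

$$\max_{(H,G)\in\mathcal M}\ \sum_j\frac{\mu_jZ_{t-1,j}}{1+C_0\mu_j^2}\,\ell_j(U_t,\Lambda_t;H,G)\le\frac1n\sum_jZ_{t-1,j}.\tag{5}$$

Then update

$$Z_{t,j}=\frac{Z_{t-1,j}\exp\{\mu_j\ell_j(U_t,\Lambda_t;\widehat H_t,\widehat G_t)\}}{1+C_0\mu_j^2}.$$

The output is $(U,\Lambda)=n^{-1}\sum_t(U_t,\Lambda_t)$, and we write $U=(u_0,\ldots,u_L)$. Each step (5) is a convex program of polynomial size that needs to be solved only to accuracy $1/n$.

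### 4.2 Aggregation over plausible weights

The input is a concave quadratic $\Psi$ on $\Delta^L$, an affine function $\vartheta$, and $r\in[0,2]$. The value $\vartheta(\gamma)$ is the estimate of $x^\intercal\beta^*$ that we would use if $\gamma$ were the true weight. Put $\eta_r=\eta(\eta+r^2)$, and let $\widehat\gamma$ maximize $\Psi$. For a large constant $A$, define

$$\mathcal D=\{\gamma\in\Delta^L:\Psi(\widehat\gamma)-\Psi(\gamma)\le A(\eta_r+\eta\|\gamma-\widehat\gamma\|_1)\},\qquad\widehat r=\max_{\gamma\in\mathcal D}\|\gamma-\widehat\gamma\|_1,\tag{6}$$

$$\mathrm{CI}=\left[\min_{\mathcal D}\vartheta-\sqrt{A\eta_r},\ \ \max_{\mathcal D}\vartheta+\sqrt{A\eta_r}\right].\tag{7}$$

The point estimator is $\vartheta(\widehat\gamma)$. After enumerating signs in the $\ell_1$ norm, (6) and (7) require $O(2^L)$ convex programs in $L$ variables.

### 4.3 CI construction for the general program

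**Algorithm 1.** Start with any $\gamma^0\in\Delta^L$ and $r=2$. Perform the following round three times, using a fresh fold for each of Steps 1–3.

1. *Initial estimator.* For a large constant $A_1$, compute

$$\widehat\beta\in\arg\min_{\|\beta\|_2\le K}\ \max_{\gamma\in\Delta^L:\|\gamma-\gamma^0\|_1\le r}\widehat F_\gamma(\beta)+A_1\lambda\|\beta\|_1.\tag{8}$$

2. *Directions.* Obtain $(U,\Lambda)$ from Section 4.1, with a large constant $R$. The inputs, evaluated at the $t$-th observation, are $\widehat H_t=\nabla^2f_{\gamma^0}(\widehat\beta)$ and $\widehat G_t=(x,\nabla f_1(\widehat\beta),\ldots,\nabla f_L(\widehat\beta))$.

3. *Bias correction.* With the convention $\widehat F_0(\beta)=F_0(\beta)=x^\intercal\beta$, set

$$y_l(\gamma)=\widehat F_l(\widehat\beta)-u_l^\intercal\nabla\widehat F_{\gamma^0}(\widehat\beta)-[\Lambda(\gamma-\gamma^0)]_l,\qquad 0\le l\le L.\tag{9}$$

4. *Aggregation.* Apply Section 4.2 with

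$$\vartheta=y_0,\qquad\Psi(\gamma)=\gamma^\intercal y(\gamma^0)-\tfrac12(\gamma-\gamma^0)^\intercal\Lambda(\gamma-\gamma^0).\tag{10}$$

The next round starts from $(\gamma^0,r)=(\widehat\gamma,\widehat r)$. The output is the interval from the third round. The repetition is needed because the correct Hessian depends on the unknown weights.

### 4.4 CI construction for $x^\intercal\beta^*(\mathcal Q)$

If $s_0\lambda^2>c_0$, set $\widehat b^{(l)}=0$. Otherwise, let $\widehat b^{(l)}$ minimize the mean squared error on fold $0$ of group $l$ plus $A_1\lambda\|b\|_1$, subject to $\|b\|_2\le K$. The rest of the construction depends on which term attains the minimum in (4).

**Case I: $s\lambda^2+\tau\rho<\rho^2$.** Run Algorithm 1 with $\phi(t)=t^2$, $\widetilde X_l=X^{\mathcal Q}$ and

$$W_l=2X^{\mathcal Q}[X^{\mathcal Q}]^\intercal\widehat b^{(l)}+2X^{(l)}\left(Y^{(l)}-[X^{(l)}]^\intercal\widehat b^{(l)}\right).\tag{11}$$

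**Case II: $\rho^2\le s\lambda^2+\tau\rho$.** For each $l$, apply Section 4.1 on fold $1$ with

$$\widehat H_t=X_t^{(l)}[X_t^{(l)}]^\intercal,\qquad\widehat G_t=\left(x,\ X_t^{\mathcal Q}[X_t^{\mathcal Q}]^\intercal\widehat b^{(1)},\ \ldots,\ X_t^{\mathcal Q}[X_t^{\mathcal Q}]^\intercal\widehat b^{(L)}\right),\tag{12}$$

and call the resulting directions $u_0^{(l)},\ldots,u_L^{(l)}$. On fold $2$, compute the sample second moment matrix $\widehat\Sigma^{\mathcal Q}$ and the average $\widehat m_l$ of $X^{(l)}(Y^{(l)}-[X^{(l)}]^\intercal\widehat b^{(l)})$. Set

$$\widetilde\Gamma_{l,j}=[\widehat b^{(l)}]^\intercal\widehat\Sigma^{\mathcal Q}\widehat b^{(j)}+\widehat m_l^\intercal u_j^{(l)}+\widehat m_j^\intercal u_l^{(j)}.\tag{13}$$

This is Guo's estimator with new directions. Let $\widehat\Gamma$ be a positive semidefinite matrix nearest to $\widetilde\Gamma$ in $\|\cdot\|_\infty$. Apply Section 4.2 with

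$$r=0,\qquad\Psi(\gamma)=-\gamma^\intercal\widehat\Gamma\gamma,\qquad\vartheta(\gamma)=\sum_l\gamma_l\left(x^\intercal\widehat b^{(l)}+\widehat m_l^\intercal u_0^{(l)}\right).$$

## 5 Theoretical Justification

### 5.1 Properties of the projection directions

**Theorem 1.** *Suppose that $(H,G)=\mathbf E(\widehat H_t,\widehat G_t)$ belongs to $\mathcal M$. Suppose also that $u^\intercal\widehat H_tu'$ and the entries of $u^\intercal\widehat G_t$ have $\psi_1$ norm at most $R$ for all unit $u,u'$. Then (5) is always feasible and $(U,\Lambda)\in\mathcal A$. There are $c,C>0$, depending only on $R$, such that if $\lambda\le c$, then with probability at least $1-\alpha_1$,*

$$\|HU-G\|_\infty\le C\lambda,\qquad\|U^\intercal G-\Lambda\|_\infty\le C\epsilon.\tag{14}$$

Both bounds concern the population matrices. No sparsity or $\ell_1$ bound is imposed on $H$, $G$ or $H^{-1}G$.

### 5.2 Statistical inference for maximin effects

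**Theorem 2.** *Suppose that (B1) and (B2) hold and $\epsilon+s\lambda^2+\nu\le\eta\le c_0$. The tuning constants can be chosen, depending only on $K$, so that the following holds with probability at least $1-9\alpha_1$. The interval of Algorithm 1 contains $x^\intercal\beta^*$, and for every $\kappa$ satisfying (B3),*

$$\mathcal L(\mathrm{CI})\le\frac{C\eta}{\sqrt{\max\{\kappa,\eta\}}}.\tag{15}$$

For the target (2), we have $\nu=0$. If $L$ is fixed and $s\lesssim\sqrt n/\log p$, the length is $O(n^{-1/2})$ when $\kappa\asymp1$ and $O(n^{-1/4})$ in general. The groups may have nonlinear regression functions, dense best linear predictors and unrelated covariance matrices.

**Theorem 3.** *Let $\eta$ be given by (4), and suppose that $\eta\le c_0$. For every distribution in $\Theta(s,s_0,\tau)$, with probability at least $1-\alpha$, the interval of Section 4.4 contains $x^\intercal\beta^*(\mathcal Q)$ and satisfies (15) for every $\kappa$ at which the problem is $\kappa$-stable.*

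**Remark 1.** The term $\tau\rho$ is a cost of not knowing the shift. If $\Sigma^{(l)}$ and $\Sigma^{\mathcal Q}$ are known, Theorem 2 applies with $W_l=2\Sigma^{\mathcal Q}[\Sigma^{(l)}]^{-1}X^{(l)}Y^{(l)}$ and $\nu=0$.

The constants in (7) are conservative. In regular problems, a normal quantile can be used instead. Using the quantities from the third round, let $\widehat T$ be the space of vectors that sum to zero and are supported on $\mathrm{supp}(\widehat\gamma)$. Choose $a\in\widehat T$ such that $a^\intercal\Lambda v=[\Lambda v]_0$ for all $v\in\widehat T$. Let $\widehat V$ be the sample variance, on the last fold, of

$$\psi=f_a(\widehat\beta)+(u_0-Ua)^\intercal\nabla f_{\gamma^0}(\widehat\beta).$$

**Theorem 4.** *Suppose that (B1)–(B3) hold with fixed $K$ and fixed $\kappa>0$, and that $\min_l(\gamma_l^*+w_l)\ge\kappa$. Suppose that $s\log(pLn)=o(\sqrt n)$ and $\nu=o(n^{-1/2})$. Run Algorithm 1 with $\alpha=1/n$ and $\eta=2\epsilon$. For fixed $d_0>0$ and $\alpha'\in(0,1)$,*

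$$\liminf_{n\to\infty}\mathbf P\left(|\vartheta(\widehat\gamma)-x^\intercal\beta^*|\le z_{1-\alpha'/2}\sqrt{\max\{\widehat V,d_0\}/n}\right)\ge1-\alpha',$$

*and $\widehat V=O_{\mathbf P}(1)$. The coverage converges to $1-\alpha'$ if $\mathbf P(\widehat V\ge d_0)\to1$.*

This interval does not require knowledge of $s$.

### 5.3 Optimality

**Theorem 5.** *Let $K$ and $p$ exceed suitable absolute constants, and let $n\ge3$.*

*(a) Suppose that $L\ge2$, $s,s_0\ge3$, $p\ge\min\{s_0,n\}^3$, $\eta\le1$ and $\kappa\in[0,1]$, with $\eta$ given by (4). If an interval covers $[\beta^*(\mathcal Q)]_2$ with probability at least $1-\alpha$ at every $\kappa$-stable member of $\Theta(s,s_0,\tau)$, then at some such member,*

$$\mathbf P\left(\mathcal L(\mathrm{CI})\ge\frac{c\,\eta}{\sqrt{\max\{\kappa,\eta\}}}\right)\ge\frac38,$$

*where $c>0$ depends only on $L$ and $\alpha$.*

*(b) Suppose that $L=2$ and $p\ge n^3$. If an interval covers $[\beta^*(\mathcal Q)]_2$ with probability at least $1-\alpha$ at every member of $\Theta(2,p,0)$ with $\lambda_{\min}(\Gamma)\ge1/48$, then at some such member its length is at least $n^{-1/4}/25$ with probability at least $3/8$.*

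The proof uses only correctly specified Gaussian models with known $\Sigma^{\mathcal Q}=\mathrm I$, and it gives lower bounds of the same order for point estimation. Comparison with Theorem 3 shows that misspecification, unknown $\Sigma^{\mathcal Q}$ and unknown $\kappa$ cost nothing in rate. Part (b) explains the norm $\|\cdot\|_{(k)}$ in Definition 1. Heterogeneity that is too diffuse to detect can make $\Gamma$ well conditioned without making inference easier.

## 6 Conclusion and Discussions

Sparsity of the maximin effect supports inference even when the individual regressions cannot be learned. Formula (3) determines how much covariate shift this conclusion can tolerate.

The results concern rates, and we report no numerical study. The finite-sample interval takes $K$, $s$, $s_0$ and $\tau$ as inputs. It also splits the sample, and we make no claim of efficiency in the constant. The lower bound matches for fixed $L$ and $p\ge\min\{s_0,n\}^3$. The cost of shift for dense groups at smaller $p$, where the source covariances become partly learnable, remains open.

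## A Proofs

Each step is analyzed conditionally on the folds used earlier. The constants are chosen in the order $A_1$, $R$, $C_0$, $A$, $c_0$.

### A.1 Preliminary facts

If $\|\xi\|_{\psi_1}\le C$, expanding the exponential gives

$$\mathbf Ee^{\mu\xi}\le1+\mu\mathbf E\xi+C_0\mu^2\quad\text{for }|\mu|\le c.\tag{16}$$

Consider centered averages of $n$ i.i.d. variables of this kind. By Bernstein's inequality, the largest of $O(L^2)$ such averages is $O(\epsilon)$, except with probability $\alpha_1/3$. Likewise, the largest of $O(pL)$ such averages is $O(\lambda)$.

Under (B1), $|\phi(t)|\le C(1+t^2)$ and $|\phi'(t)|\le C(1+|t|)$. Hence, for bounded $\beta$ and unit $u,u'$, the variables $f_l(\beta)$, $u^\intercal\nabla f_l(\beta)$ and $u^\intercal\nabla^2f_l(\beta)u'$ have bounded $\psi_1$ norm. Bounded third moments give

$$\|\nabla^2F_l(\beta)\|_2\le C,\qquad\|\nabla^2F_l(\beta)-\nabla^2F_l(\beta')\|_2\le C\|\beta-\beta'\|_2.\tag{17}$$

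Under (B2), there is therefore a constant $\delta_0>0$ such that $\nabla^2F_l(\beta)\succeq\mathrm I/(2K)$ whenever $\|\beta-\beta^*\|_2\le\delta_0$.

### A.2 Proof of Theorem 1

Fix any $(H',G')\in\mathcal M$, and put $U'=[H']^{-1}G'$ and $\Lambda'=U'^\intercal H'U'$. Then $\Lambda'\succeq U'^\intercal U'/R$ and $\Lambda'_{l,l}\le R^3$, so $(U',\Lambda')\in\mathcal A$. Every residual vanishes at this pair. The sum in (5) is affine in each of its two arguments, and both sets are compact and convex. By the minimax theorem, its min–max value equals its max–min value, which is at most zero. Thus (5) is feasible. The output belongs to $\mathcal A$ by convexity.

Write

$$\ell_{t,j}=\ell_j(U_t,\Lambda_t;\widehat H_t,\widehat G_t),\qquad\bar\ell_{t,j}=\ell_j(U_t,\Lambda_t;H,G),$$

and let $\mathbf E_{t-1}$ be expectation given the past. Members of $\mathcal A$ satisfy $\|u_l\|_2\le R^2$ and $\|\Lambda\|_\infty\le R^3$. Given the past, $\ell_{t,j}$ therefore has bounded $\psi_1$ norm and mean $\bar\ell_{t,j}$. By (16) and (5),

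$$\mathbf E_{t-1}\sum_jZ_{t,j}\le\sum_jZ_{t-1,j}\left(1+\frac{\mu_j\bar\ell_{t,j}}{1+C_0\mu_j^2}\right)\le\left(1+\frac1n\right)\sum_jZ_{t-1,j}.$$

Since $\sum_jZ_{0,j}=1$, it follows that

$$\mathbf E\sum_jZ_{0,j}\exp\Big(\mu_j\sum_t\ell_{t,j}-C_0n\mu_j^2\Big)\le\mathbf E\sum_jZ_{n,j}\le e.$$

Inequality (16) also gives $\mathbf E_{t-1}\exp\{\mu_j(\bar\ell_{t,j}-\ell_{t,j})\}\le\exp(C_0\mu_j^2)$, and hence

$$\mathbf E\sum_jZ_{0,j}\exp\Big(\mu_j\sum_t(\bar\ell_{t,j}-\ell_{t,j})-C_0n\mu_j^2\Big)\le1.$$

Apply Markov's inequality to both sums. With probability at least $1-\alpha_1$, for all $j$,

$$\mu_j\sum_t\bar\ell_{t,j}\le2C_0n\mu_j^2+2\log\frac{2e}{\alpha_1Z_{0,j}}\le Cn\mu_j^2.$$

The last inequality follows from the definitions of $\lambda$ and $\epsilon$. Finally, $\ell_j(U,\Lambda;H,G)=n^{-1}\sum_t\bar\ell_{t,j}$ because $\ell_j$ is affine in $(U,\Lambda)$. Both signs of every entry are included, which proves (14). ∎

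### A.3 The initial estimator

**Lemma 1.** *Suppose that (B1) and (B2) hold and $\|\gamma^0-\gamma^*\|_1\le r\le2$. Put $\zeta=s\lambda^2+r(\epsilon+\nu)+\nu^2$. If $\zeta$ is below a small constant, then with probability at least $1-\alpha_1$,*

$$\|\widehat\beta-\beta^*\|_2^2+\lambda\|\widehat\beta-\beta^*\|_1\le C\zeta.$$

*Proof.* Define the Taylor remainder

$$D_l(t)=\phi(\widetilde X_l^\intercal\beta^*+t)-\phi(\widetilde X_l^\intercal\beta^*)-t\phi'(\widetilde X_l^\intercal\beta^*),$$

and put $\bar D_l=\min\{D_l,1\}$. A nonnegative function with $K$-Lipschitz derivative satisfies $(D_l')^2\le2KD_l$. Thus $\bar D_l$ is $\sqrt{2K}$-Lipschitz and vanishes at zero. Also $\bar D_l\ge D_l-D_l^2$ and $D_l(t)\le Kt^2/2$. After decreasing $\delta_0$ if necessary, we have, for $\|d\|_2\le\delta_0$,

$$\mathbf E\bar D_l(\widetilde X_l^\intercal d)\ge\frac{\|d\|_2^2}{4K}-C\|d\|_2^4\ge\frac{\|d\|_2^2}{8K}.$$

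Let $b=M\zeta/\lambda$, with the constant $M$ to be chosen. Let $S_l$ be the supremum, over $\|d\|_1\le b$, of the absolute difference between the sample mean and the expectation of $\bar D_l(\widetilde X_l^\intercal d)$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $t>0$ and independent random signs $\varsigma_i$,

$$\mathbf Ee^{tS_l}\le\mathbf E\exp\Big(4\sqrt{2K}\,tb\,\Big\|\frac1n\sum_i\varsigma_i\widetilde X_{l,i}\Big\|_\infty\Big)\le2p\exp(Ct^2b^2/n).$$

Take $t=n\lambda/b$ and combine with Section A.1. With probability at least $1-\alpha_1$, for all $l$,

$$S_l\le C\lambda b,\qquad\|\nabla(\widehat F_l-F_l)(\beta^*)\|_\infty\le C\lambda,\qquad|(\widehat F_l-F_l)(\beta^*)|\le C\epsilon,$$

where $C$ does not depend on $M$ or $A_1$. We work on this event.

Consider the convex function

$$\Phi(d)=\widehat F_{\gamma^*}(\beta^*+d)-\widehat F_{\gamma^*}(\beta^*)+A_1\lambda(\|\beta^*+d\|_1-\|\beta^*\|_1).$$

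For every $\gamma$ allowed in (8), Condition (B2) gives

$$\widehat F_\gamma(\beta^*)-\widehat F_{\gamma^*}(\beta^*)\le-w^\intercal\gamma+Cr(\epsilon+\nu)\le C\zeta.$$

Both $\beta^*$ and $\gamma^*$ are feasible in (8), so $\Phi(\widehat\beta-\beta^*)\le C\zeta$. Since $\Phi(0)=0$, the same bound holds on the segment from $0$ to $\widehat\beta-\beta^*$.

On $\mathcal B=\{d:\|d\|_1\le b,\ \|d\|_2\le\delta_0\}$, the preceding bounds give

$$\Phi(d)\ge\frac{\|d\|_2^2}{8K}-K\nu\|d\|_2-C_1M\zeta+A_1\lambda\left(\|d\|_1-2\sqrt s\|d\|_2\right),$$

where $C_1\ge1$ does not depend on $M$ or $A_1$. For $A_1\ge1$, every point $d\in\mathcal B$ on the segment therefore satisfies

$$\frac{\|d\|_2^2}{16K}+A_1\lambda\|d\|_1\le(C_1M+CA_1^2)\zeta.$$

Take $A_1\ge4C_1$, and then take $M$ so large that $CA_1^2\le C_1M$. We obtain $\|d\|_1\le b/2$ and $\|d\|_2^2\le32KC_1M\zeta<\delta_0^2$. The segment thus never reaches the boundary of $\mathcal B$, and these bounds hold at its endpoint. ∎

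### A.4 The aggregation step

**Lemma 2.** *Let $\mathcal E\ge0$ be a function on $\Delta^L$ with $\mathcal E(\gamma^*)=0$. Suppose that for all $\gamma\in\Delta^L$,*

$$\mathcal E(\gamma)\le\Psi(\gamma^*)-\Psi(\gamma)+A(\eta_r+\eta\|\gamma-\gamma^*\|_1),\tag{18}$$

$$|\vartheta(\gamma)-x^\intercal\beta^*|\le\sqrt{A\eta_r}+\sqrt{A\mathcal E(\gamma)}.\tag{19}$$

*Then $\|\widehat\gamma-\gamma^*\|_1\le\widehat r\le2$, $x^\intercal\beta^*\in\mathrm{CI}$, and $\mathcal L(\mathrm{CI})\le C\sqrt{\eta(\eta+r^2+\widehat r)}$. If, in addition,*

$$\mathcal E(\gamma)\ge c\kappa\|\gamma-\gamma^*\|_1^2\quad\text{for all }\gamma\in\Delta^L,\tag{20}$$

*with $0<\kappa\le1$, then $\widehat r\le C(\eta/\kappa+r\sqrt{\eta/\kappa})$.*

*Proof.* Inequality (18) at $\widehat\gamma$ shows that $\gamma^*\in\mathcal D$. Inequality (19) at $\gamma^*$ then gives coverage. Every $\gamma\in\mathcal D$ satisfies $\|\gamma-\gamma^*\|_1\le2\widehat r$. Since $\Psi(\gamma^*)\le\Psi(\widehat\gamma)$, (18) and (6) imply that

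$$\mathcal E(\gamma)\le3A(\eta_r+\eta\widehat r)\quad\text{on }\mathcal D.$$

Together with (19), this bounds the length. Some point of $\mathcal D$ lies at distance at least $\widehat r/2$ from $\gamma^*$. Under (20) we obtain $\kappa\widehat r^2\le C\eta(\eta+r^2+\widehat r)$, which gives the last claim. ∎

### A.5 Proof of Theorem 2

Consider a round that starts with $\|\gamma^0-\gamma^*\|_1\le r\le2$. Put

$$d=\widehat\beta-\beta^*,\qquad H=\nabla^2F_{\gamma^0}(\widehat\beta),\qquad G=(\nabla F_0(\widehat\beta),\ldots,\nabla F_L(\widehat\beta)).$$

Since $\zeta\le4\eta$, Lemma 1 gives $\|d\|_2^2+\lambda\|d\|_1\le C\zeta$. In particular $\|d\|_2\le\delta_0$, so Theorem 1 applies by Section A.1 and gives (14). On the third fold, the centered averages

$$\xi_l=(\widehat F_l-F_l)(\widehat\beta)-u_l^\intercal\nabla(\widehat F_{\gamma^0}-F_{\gamma^0})(\widehat\beta)$$

satisfy $\max_{0\le l\le L}|\xi_l|\le C\epsilon$. These three conclusions fail with total probability at most $3\alpha_1$. We work on the event that they hold.

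**Error decomposition.** Let $q=Hd-G\gamma^*$. By Taylor's theorem and (17),

$$q=\{H-\nabla^2F_{\gamma^*}(\widehat\beta)\}d-\nabla F_{\gamma^*}(\beta^*)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_2\le C\|d\|_2^2.$$

Consequently,

$$\|q\|_2\le C(r\sqrt\zeta+\nu+\zeta)\le C\sqrt{\eta_r}.\tag{21}$$

We now apply the second bound in (14), then the first, and then Taylor's theorem. Uniformly in $0\le l\le L$,

$$\begin{aligned}y_l(\gamma^*)-\xi_l&=F_l(\widehat\beta)-u_l^\intercal G\gamma^0-[\Lambda(\gamma^*-\gamma^0)]_l\\&=F_l(\widehat\beta)-u_l^\intercal Hd+u_l^\intercal q+O(r\epsilon)\\&=F_l(\widehat\beta)-\nabla F_l(\widehat\beta)^\intercal d+u_l^\intercal q+O(r\epsilon+\lambda\|d\|_1)\\&=F_l(\beta^*)+u_l^\intercal q+O(\zeta).\end{aligned}\tag{22}$$

**Verification of (18) and (19).** For $\gamma\in\Delta^L$, write $v=\gamma-\gamma^*$ and set $\mathcal E(\gamma)=w^\intercal\gamma+\frac14v^\intercal\Lambda v$. By (10), (22) and (B2),

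$$\begin{aligned}\Psi(\gamma)-\Psi(\gamma^*)&=v^\intercal y(\gamma^*)-\tfrac12v^\intercal\Lambda v\\&\le-w^\intercal\gamma-\tfrac12v^\intercal\Lambda v+\|Uv\|_2\|q\|_2+C\eta\|v\|_1.\end{aligned}$$

The constraint $\Lambda\succeq U^\intercal U/R$ gives $\|Uv\|_2\|q\|_2\le\frac14v^\intercal\Lambda v+R\|q\|_2^2$. With (21), this proves (18) for large $A$.

Next, $\vartheta(\gamma)=y_0(\gamma^*)-[\Lambda v]_0$. By (21) and (22), $|y_0(\gamma^*)-x^\intercal\beta^*|\le C\sqrt{\eta_r}$. By Cauchy–Schwarz, $[\Lambda v]_0^2\le\Lambda_{0,0}\,v^\intercal\Lambda v\le4R^3\mathcal E(\gamma)$. This proves (19).

Lemma 2 now shows that the next round starts with a valid radius. By induction, with probability at least $1-9\alpha_1$, the final interval covers and has length at most $C\sqrt\eta$. This proves (15) when $c_0\kappa\le\eta$.

**Length in stable problems.** Suppose that $c_0\kappa>\eta$. By (17) and (14),

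$$\begin{aligned}\|\nabla F_v(\beta^*)\|_{(k)}&\le\|HUv\|_2+C(\sqrt k\lambda+\|d\|_2)\|v\|_1\\&\le C\sqrt{v^\intercal\Lambda v}+C(\sqrt k\lambda+\sqrt\eta)\|v\|_1.\end{aligned}$$

Since $\nu^2\le\eta$ and $k\lambda^2\le c_0\kappa$, Condition (B3) gives $\kappa\|v\|_1^2\le C\mathcal E(\gamma)+Cc_0\kappa\|v\|_1^2$. For small $c_0$, this proves (20). By Lemma 2, the radii produced by the three rounds are at most $C\sqrt{\eta/\kappa}$, $C\eta/\kappa$ and $C\eta/\kappa$, respectively. The final length is therefore at most $C\eta/\sqrt\kappa$. ∎

### A.6 Proof of Theorem 3

Suppose first that $s_0\lambda^2\le c_0$. Apply Lemma 1 to each group separately, with squared loss, target $b^{(l)}$ and $r=\nu=0$. The proof of that lemma uses the norm constraint only through feasibility of the target. With probability at least $1-L\alpha_1$, the errors $d_l=\widehat b^{(l)}-b^{(l)}$ satisfy

$$\|d_l\|_2^2+\lambda\|d_l\|_1\le C\rho^2\quad\text{for all }l.\tag{23}$$

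If $s_0\lambda^2>c_0$, then $\|d_l\|_2\le K$ and $\rho^2\ge c_0$. In both situations, $\|d_l\|_2\le C\rho$. To avoid circularity, fix the threshold used in Section 4.4 at this point; later reductions of $c_0$ leave it unchanged.

**Case I.** Condition on fold $0$. By (11),

$$F_l(\beta)=\beta^\intercal\Sigma^{\mathcal Q}\beta-2\beta^\intercal\Sigma^{\mathcal Q}b^{(l)}+\beta^\intercal e^{(l)},\qquad e^{(l)}=2(\Sigma^{(l)}-\Sigma^{\mathcal Q})d_l,$$

and $\|e^{(l)}\|_2\le C\tau\rho$. At $\beta^*=B\gamma^*$, for $v=\gamma-\gamma^*$, we have

$$F_l(\beta^*)=-\gamma^{*\intercal}\Gamma\gamma^*-w_l+\beta^{*\intercal}e^{(l)},$$

$$\nabla F_{\gamma^*}(\beta^*)=\sum_l\gamma_l^*e^{(l)},\qquad\nabla F_v(\beta^*)=-2\Sigma^{\mathcal Q}Bv+\sum_lv_le^{(l)}.$$

Thus (B1) and (B2) hold with $\nu=\tau\rho$ and a larger constant in place of $K$, which is the one supplied to Algorithm 1. Moreover, $\kappa$-stability implies (B3). Theorem 2 applies, and the total failure probability is at most $(L+9)\alpha_1\le\alpha$.

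**Case II.** Here $\eta=\epsilon+\rho^2\le c_0$, so (23) applies. By Theorem 1, for all $l$ and $j\ge1$,

$$\|\Sigma^{(l)}u_0^{(l)}-x\|_\infty+\|\Sigma^{(l)}u_j^{(l)}-\Sigma^{\mathcal Q}\widehat b^{(j)}\|_\infty\le C\lambda.$$

By the definition of $b^{(l)}$, the conditional mean of $\widehat m_l$ is $-\Sigma^{(l)}d_l$. The conditional mean of $\widetilde\Gamma_{l,j}$ is therefore

$$\Gamma_{l,j}-d_l^\intercal\Sigma^{\mathcal Q}d_j+O(\lambda\|d_l\|_1+\lambda\|d_j\|_1)=\Gamma_{l,j}+O(\rho^2).$$

Similarly, $x^\intercal\widehat b^{(l)}+\widehat m_l^\intercal u_0^{(l)}$ has conditional mean $x^\intercal b^{(l)}+O(\rho^2)$. Since $\Gamma\succeq0$, passing from $\widetilde\Gamma$ to $\widehat\Gamma$ at most doubles the error. By Section A.1, with total failure probability at most $(2L+1)\alpha_1\le\alpha$,

$$\|\widehat\Gamma-\Gamma\|_\infty\le C\eta,\qquad\max_{\gamma\in\Delta^L}|\vartheta(\gamma)-x^\intercal B\gamma|\le C\eta.$$

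Take

$$\mathcal E(\gamma)=\gamma^\intercal\Gamma\gamma-\gamma^{*\intercal}\Gamma\gamma^*=w^\intercal\gamma+v^\intercal\Gamma v.$$

It differs from $\Psi(\gamma^*)-\Psi(\gamma)$ by at most $2\|\widehat\Gamma-\Gamma\|_\infty\|v\|_1$, which proves (18). The bound $|x^\intercal Bv|^2\le Kv^\intercal\Gamma v$ proves (19). The bound $\|\Sigma^{\mathcal Q}Bv\|_2^2\le Cv^\intercal\Gamma v$, together with Definition 1, proves (20). Lemma 2 with $r=0$ completes the proof. ∎

### A.7 Proof of Theorem 4

For large $n$, Theorem 2 applies. We work on the event used in its proof, whose probability tends to one. In the third round, $r,\widehat r=O(\eta)$. Since $\eta^2=o(n^{-1/2})$, both $\zeta$ and the first bound in (21) are $o(n^{-1/2})$. Hence (22) becomes

$$y_l(\gamma^*)=F_l(\beta^*)+\xi_l+o(n^{-1/2})\quad\text{uniformly in }l.\tag{24}$$

Let $S=\mathrm{supp}(\gamma^*)$. On $S$ we have $\gamma_l^*\ge\kappa$ and $w_l=0$, while $w_l\ge\kappa$ off $S$. Moreover, $\|\widehat\gamma-\gamma^*\|_1=O(\eta)$, and $y_l(\widehat\gamma)=F^*-w_l+O(\eta)$ for $l\ge1$. The gradient of $\Psi$ is $(y_l)_{l\ge1}$, so $\widehat\gamma$ is supported on the maximizers of $y_l(\widehat\gamma)$ over $l\ge1$. It follows that $\mathrm{supp}(\widehat\gamma)=S$ and that $y_l(\widehat\gamma)$ is constant on $S$.

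Let $T$ be the space of vectors supported on $S$ that sum to zero. Applying (20) to small elements of $T$ gives $v^\intercal\Lambda v\ge c\kappa\|v\|_1^2$ on $T$. Thus $a$ is unique. Also $a^\intercal\Lambda a=[\Lambda a]_0\le(\Lambda_{0,0}\,a^\intercal\Lambda a)^{1/2}$, so $\|a\|_1=O(1)$.

We have $a^\intercal y(\widehat\gamma)=0$ and $\widehat\gamma-\gamma^*\in T$. The definition of $a$, followed by (24) and (B2), gives

$$\vartheta(\widehat\gamma)=y_0(\widehat\gamma)-a^\intercal y(\widehat\gamma)=y_0(\gamma^*)-a^\intercal y(\gamma^*)=x^\intercal\beta^*+\xi_0-a^\intercal\xi+o(n^{-1/2}).$$

Define $a$ using $T$ instead of $\widehat T$. This changes nothing on the event considered, and makes $a$ independent of the last fold. Given the earlier folds, $\xi_0-a^\intercal\xi$ is then the negative of a centered average of $n$ i.i.d. copies of $\psi$. On an event determined by those folds, with probability tending to one, $\psi$ has bounded $\psi_1$ norm.

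Let $V$ be its conditional variance. Then $V=O(1)$ and $\widehat V-V\to0$ in probability. Because the third moments are bounded, the Lévy distance between the conditional law of $\sqrt n(\xi_0-a^\intercal\xi)$ and $\mathcal N(0,V)$ tends to zero uniformly. Both coverage statements follow, since $d_0>0$ is fixed. ∎

### A.8 Proof of Theorem 5

**Reduction to two mixtures.** Suppose that two mixtures of admissible data distributions are within total variation $1/8$, and that the target takes the constant values $\theta_0$ and $\theta_1$ on their components. Under the first mixture, a valid interval contains both values with probability at least $1-2\alpha-1/8\ge3/8$. Under some component, its length is therefore at least $|\theta_0-\theta_1|$ with probability at least $3/8$. It suffices to construct such pairs.

**Base models.** Throughout, $X^{\mathcal Q}\sim\mathcal N(0,\mathrm I)$. For $0\le t\le\sigma^2\le1$ with $\sigma>0$, let $P_t$ be the law of the data under linear models with standard Gaussian covariates and errors, and

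$$b^{(1)}=(1+t,\sigma,0),\qquad b^{(2)}=(1,-\sigma,0),\qquad b^{(l)}=(6,0,0)\ \text{ for }l>2.$$

The last block has dimension $p-2$. The point $\beta(t)$ of smallest norm on the segment from $b^{(1)}$ to $b^{(2)}$ has weights

$$\gamma_1(t)=\frac{2\sigma^2-t}{4\sigma^2+t^2}\in\left[\frac15,\frac12\right],\qquad\gamma_2(t)=1-\gamma_1(t).$$

Consequently,

$$\beta_2(0)=0,\qquad|\beta_2(t)|=\sigma\,\frac{2t+t^2}{4\sigma^2+t^2}\ge\frac{2t}{5\sigma}.\tag{25}$$

**Hidden directions.** In group $l\in\{1,2\}$, write $X=(X_1,X_2,X')$, and let $\varepsilon$ be the residual with respect to the coefficients of $P_t$. Let $h\in\mathbb R^{p-2}$ be a unit vector and let $z^{(l)}\in\mathbb R^3$. Define $P_{t,h}$ by keeping $(X_1,X_2,\varepsilon)$ and $X'$ standard Gaussian, while making them jointly Gaussian with

$$\mathrm{Cov}\big(X',(X_1,X_2,\varepsilon)\big)=h[z^{(l)}]^\intercal.$$

The other samples are unchanged. Each $P_{t,h}$ is a correctly specified Gaussian linear model. If $z^{(l)}=(0,0,g)$, then $\Sigma^{(l)}=\mathrm I$ and the last block of $b^{(l)}$ becomes $gh$.

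**Lemma 3.** *Let $1\le m\le p^{1/3}$ and $\varrho_m^2=\min\{1/16,\ m\log p/(240n)\}$. Suppose that $\|z^{(1)}\|_2,\|z^{(2)}\|_2\le\varrho_m$. Draw $h$ uniformly from the vectors with $m$ entries equal to $m^{-1/2}$ and all other entries zero. Then the total variation distance between $\mathbf E_hP_{t,h}$ and $P_t$ tends to zero as $p\to\infty$, uniformly in the other parameters.*

*Proof.* Consider one observation, and write $z=z^{(l)}\ne0$. By Mehler's formula, its likelihood ratio is

$$\mathrm{LR}_h=\sum_{j\ge0}\|z\|_2^j\,\mathrm{He}_j(h^\intercal X')\,\mathrm{He}_j\big(z^\intercal(X_1,X_2,\varepsilon)/\|z\|_2\big),$$

where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. Under $P_t$,

$$\mathbf E\,\mathrm{LR}_h\mathrm{LR}_{h'}=\sum_{j\ge0}(\|z\|_2^2\,h^\intercal h')^j=(1-\|z\|_2^2\,h^\intercal h')^{-1}.$$

This also holds when $z=0$. For independent $h,h'$, we have $h^\intercal h'=J/m$, where the overlap $J$ is hypergeometric. There are $20n$ observations in the two groups, and $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$. Hence

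$$1+\chi^2\le\mathbf E\exp(40n\varrho_m^2J/m)\le\mathbf Ep^{J/6}\le\exp\left(\frac{m^2p^{1/6}}{p-2}\right)\to1.$$

The last inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). ∎

**Proof of (a).** Take $\sigma^2=\max\{\kappa,\eta\}$. We compare $P_0$ with three alternatives. Constants may now depend on $L$ and $\alpha$.

*(i) Sampling error.* Take $P_t$ with $t=1/(100\sqrt n)$. Its Kullback–Leibler divergence from $P_0$ is $5nt^2=1/2000$, so the total variation distance is at most $1/60$. By (25), the targets differ by at least $c\epsilon/\sigma$.

*(ii) Hidden coefficients.* Take $m=\min\{s,s_0,n\}-2$ and $g^2=\min\{\varrho_m^2,\eta\}$. Then

$$c\min\{\rho^2,s\lambda^2\}\le g^2\le\sigma^2.$$

Use $P_{0,h}$ with $z^{(1)}=(0,0,g)$ and $z^{(2)}=0$. There is no shift, and both sparsity constraints hold. The minimizing weight on group $1$ is $2\sigma^2/(4\sigma^2+g^2)$. The target thus changes by $\sigma g^2/(4\sigma^2+g^2)\ge g^2/(5\sigma)$.

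*(iii) Hidden covariate shift.* Take $m=\min\{s_0,n\}-2$ and $\varrho=\varrho_m\ge c\rho$. Put

$$t=\min\left\{\tfrac1{10}\varrho\min\{\varrho,\tau\},\ \eta\right\},\qquad\iota=\frac{t}{\gamma_2(t)\varrho}\le\tfrac15\min\{\varrho,\tau\}.$$

Use $P_{0,h}$ with

$$z^{(1)}=\big(-\iota,\ 0,\ \gamma_2(t)\varrho(1-\iota^2)\big),\qquad z^{(2)}=\big(0,\ 0,\ -\gamma_1(t)\varrho\big).$$

Both vectors have norm at most $\varrho$, and the shift equals $\iota\le\tau$. In group $1$, the variable $\varepsilon-tX_1-\gamma_2(t)\varrho\,h^\intercal X'$ is uncorrelated with every covariate. The regression vectors are therefore

$$b^{(1)}=(1+t,\ \sigma,\ \gamma_2(t)\varrho h),\qquad b^{(2)}=(1,\ -\sigma,\ -\gamma_1(t)\varrho h).$$

Their combination with weights $\gamma(t)$ is the $2$-sparse vector $\beta(t)$. It is orthogonal to $b^{(1)}-b^{(2)}$, so it is still the point of smallest norm on the segment. By (25), the target changes by at least $c\rho\min\{\rho,\tau\}/\sigma$.

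It remains to check admissibility. All these models satisfy (A1) with an absolute constant. In each of them, the minimizer on the segment has first coordinate at least $1$ and squared norm at most $2$. The groups $l>2$ thus have slack $w_l\ge8$, and that minimizer is $\beta^*(\mathcal Q)$.

For $v=\gamma-\gamma^*$, put $\omega=\sum_{l>2}\gamma_l$. Then $\|v\|_1\le|v_1-v_2|+2\omega$ and $[Bv]_2=\sigma(v_1-v_2)$. Hence

$$\sigma^2\|v\|_1^2\le2\sigma^2(v_1-v_2)^2+8\omega\le\|2Bv\|_{(1)}^2+w^\intercal\gamma.$$

Since $\eta\le1$ implies $\lambda^2\le\eta$, every model is $\kappa$-stable with $k=1$. Lemma 3 controls the total variation distance in (ii) and (iii). Finally,

$$\eta\le\epsilon+\min\{\rho^2,s\lambda^2\}+\rho\min\{\rho,\tau\},$$

so one of the three alternatives separates the targets by at least $c\eta/\sigma$.

**Proof of (b).** Take $\sigma^2=1/(100\sqrt n)$ and $m=n$, so that $\varrho_m=1/4$ for large $p$. For each $t\in\{0,\sigma^2\}$, use $P_{t,h}$ with

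$$z^{(1)}=(0,0,\gamma_2(t)/4),\qquad z^{(2)}=(0,0,-\gamma_1(t)/4).$$

There is no shift, and the maximin effect is $\beta(t)$, as in (iii). By Lemma 3 and (i), the two mixtures are within total variation $1/8$. By (25), their targets differ by at least $2\sigma/5=n^{-1/4}/25$.

To check the eigenvalue condition, let $D=b^{(1)}-b^{(2)}$. Then $D\perp\beta(t)$, $\|D\|_2\ge1/4$ and $\|\beta(t)\|_2\ge1$. For $v\in\mathbb R^2$,

$$\|Bv\|_2^2=(v_1+v_2)^2\|\beta(t)\|_2^2+\big(\gamma_2(t)v_1-\gamma_1(t)v_2\big)^2\|D\|_2^2\ge\frac{\|v\|_2^2}{48}.$$

The inequality holds because the map $v\mapsto(v_1+v_2,\ \gamma_2(t)v_1-\gamma_1(t)v_2)$ has determinant $-1$ and squared Frobenius norm at most $3$. Hence $\lambda_{\min}(\Gamma)\ge1/48$. ∎
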